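\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{TV}}
\newcommand{\PPV}{\mathsf{PPV}}
\newcommand{\NPV}{\mathsf{NPV}}
\newcommand{\FPR}{\mathsf{FPR}}
\newcommand{\FNR}{\mathsf{FNR}}
\newcommand{\Cal}{\mathsf{cal}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\nviol}{\widetilde{\mathsf{viol}}}
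\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\title{Hard Decisions for Intersecting Groups:\\ How much calibration do we need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decisions are made by computing a calibrated score and then post-processing it to meet a group fairness requirement. Canetti et al.\ (2019) analyzed this method for disjoint protected groups. They asked what happens when groups intersect, and which further properties of a score make post-processing effective. We give a tight answer. Suppose that each of $k$ groups has mass at least $\mu$, and that the score is calibrated on all intersections of at most $r$ groups. We prove:
\begin{itemize}
\item
If the score is unbiased on the decisions of a classifier, possibly a deferring one, then a post-processor reproduces that classifier's confusion table in every group to within $8/(r\sqrt\mu)$. The bound does not depend on $k$, and the post-processor needs no labels.
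\item
The rate $\min\{1,1/(r\sqrt\mu)\}$ is optimal, even if the classifier is perfectly fair and the post-processor knows the joint distribution. No other fixed list of equally many subgroups does better: as $k$ grows, calibration on $k^{\Theta(1/(\epsilon\sqrt\mu))}$ subgroups is necessary and sufficient for error $\epsilon$.
\end{itemize}
We then give learning algorithms that use a weak agnostic learner for the benchmark class and no other oracle. For approximately equalizing predictive values and error rates, with or without deferrals, the running time is polynomial in $k$, $1/\mu$ and $1/\epsilon$.
\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

Few people belong to only one group whose treatment society cares about. A loan applicant or a defendant has a race, a sex, an age and a place of residence, and equal treatment is promised along each of these lines. Keeping such promises with incomplete information is hard even for two disjoint groups. Outside of degenerate cases, no decision rule equalizes the positive and negative predictive values (PPV, NPV) together with the false positive and false negative rates (FPR, FNR) \cite{Cho17,KMR17}. Someone has to choose among these goals, and that person is often not the one who built the statistical model.

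This motivates the two-stage mechanism studied by Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith \cite{CCD19}. A \emph{soft classifier} assigns a score that is calibrated in each group. A \emph{post-processor}, which sees the score and the individual's group, then answers $0$, answers $1$, or \emph{defers} to another process. Canetti et al.\ showed that a post-processor that defers can equalize all four measures on the cases it decides. They left open the case of intersecting groups, and asked which additional properties of the soft classifier would make post-processing more effective.

Disjointness plays a specific role in their analysis. A post-processor treats all members of a group who share a score in the same way, so it cannot change what that score means in the group. Once groups intersect, an adjustment made for older applicants selects a special part of the women with score $0.7$, and the score need not be calibrated on that part. Calibration on all $2^k$ cells formed by $k$ groups would repair this, but most cells may never appear in the data. We are led to ask:

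\begin{quote}
On which subgroups must a score be calibrated if it is to be post-processed, with little loss, to meet any group fairness requirement on intersecting groups?
\end{quote}

We measure loss against a benchmark classifier $h$ that may use all of an individual's features. The loss is the smallest $\epsilon$ such that one post-processor matches the joint distribution of $h$'s decision and the true label, in every group, to within total variation distance $\epsilon$. This controls accuracy, deferral rates and all four fairness measures at once. Some link between $h$ and the score is needed, since $h$ could otherwise know much more than the score does. We use the standard one: the score is correct on average over each decision of $h$ in each group. For disjoint groups, this condition and groupwise calibration make the loss zero (cf.\ \cite{HLRY23}).

Let $\Loss(r,\alpha,\mu)$ be the worst-case loss when all groups have mass at least $\mu$ and the score has calibration error at most $\alpha$ on intersections of at most $r$ groups. Section~\ref{sec:prelims} gives the formal definitions. Our main result determines this quantity up to absolute constants.

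\begin{theorem}\label{thm:main}
For all integers $r\ge1$, all $\alpha\in[0,1/2]$ and all $\mu\in(0,1/2]$,
\[
\Loss(r,\alpha,\mu)=\Theta\left(\min\left\{1,\ \frac{1}{\sqrt\mu\,\cdot\min\{r,\ \log_2(1/\alpha)\}}\right\}\right).
\]
\end{theorem}

\paragraph{Results: What calibration cannot guarantee.}
The case $r=1$ is multicalibration \cite{HKRR18}, the obvious replacement for groupwise calibration. It leaves a constant loss. Our examples for this and every larger $r$ are otherwise benign. All groups have the same base rate and the same set of scores, and the benchmark equalizes all four measures exactly without deferring. Yet every non-deferring post-processor of comparable accuracy violates both parity of error rates and parity of predictive values. For large $k$, the same bound holds if the intersections are replaced by any list of $(k+1)^r$ subgroups defined in terms of group membership (Theorem~\ref{thm:lower}).

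\paragraph{Results: Low-degree post-processing.}
For the upper bound we use post-processors whose decision probabilities are polynomials of degree less than $r$ in the membership bits. Such rules preserve the meaning of the score in every group. The main step is to show that they are expressive enough. Under any distribution, they can imitate any classifier to within $8/(r\sqrt{\mu_g})$ in every group $g$ simultaneously, where $\mu_g$ is the mass of $g$ (Theorem~\ref{thm:upper}). This also carries the deferral technique of \cite{CCD19} over to intersecting groups (Corollary~\ref{cor:ap}).

\paragraph{Results: Algorithms.}
The post-processors can be found from unlabeled data in polynomial time. Given a weak agnostic learner for a benchmark class, one score that serves \emph{every} downstream requirement can be learned in time $(k+1)^{O(1/(\epsilon\sqrt\mu))}$. For the parity requirements of \cite{CCD19}, together with all bounds on error and deferral rates, the time drops to a polynomial in $k$, $1/\epsilon$ and $1/\mu$ (Theorem~\ref{thm:learn}).

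\paragraph{Extensions and open problems.}
Our lower bounds concern calibration conditions that are fixed in advance. They do not bound the running time of learners that choose subgroups adaptively, and we do not know the best running time for serving every requirement. We have not optimized constants, and the one in the lower bound is very small. Like \cite{CCD19}, we give no guarantee for the process that handles deferred cases.

\subsection{Related work}

Post-processing for equal error rates goes back to Hardt, Price and Srebro \cite{HPS16}. Following \cite{CCD19}, Baumann et al.\ \cite{BHH22} and Benger and Ligett \cite{BL26} found optimal rules for equalizing predictive values across disjoint groups. Fairness for large families of intersecting groups was introduced in \cite{HKRR18,KNRW18}.

The two closest works extend omniprediction \cite{GKRSW22} to constrained problems. Hu, Livni-Navon, Reingold and Yang \cite{HLRY23} allow very general objectives, constraints and action sets, but require disjoint groups. Applied to intersecting groups, their result needs calibration on up to $2^k$ cells. Globus-Harris, Gupta, Jung, Kearns, Morgenstern and Roth \cite{GGJ23} handle intersecting groups for constraints such as equal false positive rates. They require a form of calibration on linear threshold functions of the membership vector, and obtain it from a learning oracle for that class, for which no polynomial-time implementation is known. Our algorithms need no such oracle, and they cover predictive values and deferrals. On the other hand, both works need only polynomially small calibration error, whereas conditions on intersections need exponentially small error by Theorem~\ref{thm:main}. Xian and Zhao \cite{XZ24} also allow overlapping groups. Their framework excludes predictive parity, and their accuracy bound depends on the distance from the Bayes optimal score. We know of no earlier lower bound on the number of subgroups on which calibration is needed. In low-degree multicalibration \cite{GKSZ22}, the degree is in the score and not in the membership bits.

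We borrow several techniques. Combining a separating hyperplane with polynomial approximation comes from proofs of the dense model theorem \cite{RTTV08,Gow10}. The phases in Lemma~\ref{lem:sign} are those of the quantum mean estimator of Kothari and O'Donnell \cite{KO23}, and Drucker and de Wolf \cite{DW11} earlier derived approximating polynomials from quantum counting. Our construction and its analysis are classical. The lower bound uses a dual polynomial supported on perfect squares, an idea of \v{S}palek \cite{Spa08}, and its rate mirrors Paturi's degree bound for threshold functions \cite{Pat92}. Passing to arbitrary lists of subgroups is a dimension argument in the spirit of \cite{KS10}. The algorithms use the boosting loop of \cite{HKRR18}, multiplicative weights over constraints as in \cite{ABD18}, and the idea of testing a score against its own decisions \cite{ZKS21,GHK23}.

\section{Preliminaries}\label{sec:prelims}

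A \emph{population} is a distribution of a pair $(X,Y)$, where $X$ is an instance and $Y\in\{0,1\}$ is its label. Groups $1,\dots,k$ are arbitrary sets of instances, and group $0$ is the set of all instances. We write $Z_g$ for the indicator that $X$ is in group $g$, and $\mu_g=\E[Z_g]>0$ for the \emph{mass} of $g$. The membership vector is $Z=(Z_1,\dots,Z_k)$. For $z\in\{0,1\}^k$ we put $z_0=1$, and for $I\subseteq\{1,\dots,k\}$ we put $z^I=\prod_{g\in I}z_g$.

A \emph{score} $S$ is a function of $X$ with finite image in $[0,1]$. A \emph{classifier} $C$ is a randomized function of $X$ with values in $A=\{0,1,\bot\}$, where $\bot$ denotes deferral. Its coins are independent of $(X,Y)$, and we also write $C$ for its output. A \emph{post-processor} $D$ is a classifier that depends on $X$ only through $(S,Z)$. We write $D(a\mid v,z)$ for the probability that it outputs $a$ when $S=v$ and $Z=z$.

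\subsection{Calibration on Intersections}

\begin{definition}[$r$-wise calibration]
The \emph{$r$-wise calibration error} of $S$ is
\[
\Cal_r(S)=\sum_v\ \max_{|I|\le r}\ \bigl|\E[(Y-v)\,\one\{S=v\}\,Z^I]\bigr|.
\]
The score is \emph{$r$-wise calibrated} if $\Cal_r(S)=0$.
\end{definition}

There are at most $(k+1)^r$ sets $I$ in this definition. For disjoint groups and any $r\ge1$, it is the groupwise calibration of \cite{CCD19}.

\subsection{Profiles and Confusion Tables}

The \emph{accuracy profile} (AP) of group $g$ is the distribution of $S$ in $g$ \cite{CCD19}. We need a version that also records decisions.

\begin{definition}[Profiles, tables and bias]
Let $\tilde Y$ be a fresh Bernoulli variable with mean $S$. Conditioned on $Z_g=1$, the \emph{decision profile} $P_g(C)$ is the distribution of $(S,C)$, the \emph{confusion table} $T_g(C)$ is that of $(C,Y)$, and the \emph{nominal table} $\tilde T_g(C)$ is that of $(C,\tilde Y)$. We set
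\[
\bias_g(C)=\TV\bigl(T_g(C),\tilde T_g(C)\bigr)=\sum_{a\in A}\bigl|\E[(Y-S)\one\{C=a\}\mid Z_g=1]\bigr|.
\]
The score is \emph{unbiased on $C$} if $\bias_g(C)=0$ for all $g$.
\end{definition}

Nominal tables are obtained from decision profiles by a fixed randomized map. Hence
\begin{equation}\label{eq:dpi}
\TV\bigl(\tilde T_g(C),\tilde T_g(C')\bigr)\le\TV\bigl(P_g(C),P_g(C')\bigr).
\end{equation}

\subsection{Fairness Measures and the Loss of Post-Processing}

Within group $g$, the predictive values of $C$ are $\PPV_g=\Pr[Y=1\mid C=1]$ and $\NPV_g=\Pr[Y=0\mid C=0]$. Its error rates are $\FPR_g=\Pr[C=1\mid Y=0,C\ne\bot]$ and $\FNR_g=\Pr[C=0\mid Y=1,C\ne\bot]$. All four are conditional probabilities under $T_g(C)$. The next fact shows that close tables give close measures.

\begin{fact}\label{fact:cond}
If $\TV(P,Q)\le\epsilon<P(B)$, then $\TV(P(\cdot\mid B),Q(\cdot\mid B))\le\epsilon/P(B)$.
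\end{fact}
\begin{proof}
For an event $B'$, the function $\one_B\cdot(\one_{B'}-Q(B'\mid B))$ takes values in an interval of length one. Its mean is $0$ under $Q$ and $P(B)(P(B'\mid B)-Q(B'\mid B))$ under $P$.
\end{proof}

\begin{definition}[Loss]
For a score $S$ and a classifier $h$, let
\[
\loss(S,h)=\min_D\ \max_{0\le g\le k}\ \TV\bigl(T_g(D),T_g(h)\bigr),
\]
where $D$ ranges over all post-processors. Let $\Loss(r,\alpha,\mu)$ be the supremum of $\loss(S,h)$ over all $k$, all populations whose groups have mass at least $\mu$, all scores with $\Cal_r(S)\le\alpha$, and all $h$ on which $S$ is unbiased.
\end{definition}

\section{The Limits of Calibration for Intersecting Groups}\label{sec:lower}

Throughout this section, fix an integer $r\ge1$ and $\mu\in(0,1/2]$, and let $\delta=\min\{1,1/(r\sqrt\mu)\}$. For a classifier that never defers, write $\err(C)=\Pr[C\ne Y]$.

\begin{theorem}\label{thm:lower}
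There is an absolute constant $c>0$ with the following property. Let $k$ be sufficiently large in terms of $r$ and $\mu$, and let $\cF$ be any family of at most $(k+1)^r$ real functions on $\{0,1\}^k$. Then there are a population with $k$ groups of mass exactly $\mu$, a score $S$, and a non-deferring classifier $h$ such that:
\begin{enumerate}
\item $\E[(Y-v)\one\{S=v,h=a\}f(Z)]=0$ for all $v$, $a$ and $f\in\cF\cup\{1,z_1,\dots,z_k\}$. In particular, $S$ is calibrated in each group and unbiased on $h$. It takes five values, and each of them occurs in every group.
\item $T_g(h)=T_0(h)$ for all $g$, so $h$ equalizes PPV, NPV, FPR and FNR.
\item $\loss(S,h)\ge c\delta$.
\item For every non-deferring post-processor $D$ with $\err(D)\le\err(h)+c\delta$, there is a group in which FPR or FNR differs by at least $c\delta$ from its value on the whole population, and in which PPV or NPV does too.
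\end{enumerate}
\end{theorem}

Calibration on every intersection does not help if it is only approximate.

\begin{proposition}\label{prop:approx}
There are $k$, a population with $k$ groups of mass $\mu$, a score $S$ and a classifier $h$ that satisfy items 1--4 for $\cF=\{z^I:|I|\le r\}$, and such that $\Cal_{r'}(S)\le0.97^r$ for every $r'$.
\end{proposition}

Here is the idea. Among individuals with score $1/2$, fairness will force a classifier to favor those who belong to more groups than average. We hide among them a few \emph{marked} individuals whose labels tend to point the opposite way, in a pattern that no test in $\cF$ detects. The benchmark sees the marks and avoids the harm. A post-processor cannot.

\subsection{A Label Pattern That Passes All Tests}

Set
\[
L=\max\{4,\lceil11r\sqrt\mu\,\rceil\},\qquad n=\lceil(L^2+L)/\mu\rceil .
\]
Then $L\le12/\delta$ and $L^2+L\le n\mu\le L^2+L+1/2$. Also $L+3r\le(\sqrt\mu+3/11)L/\sqrt\mu\le0.98\sqrt n$, so
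\begin{equation}\label{eq:top}
(L+3r)^2\le0.97\,n.
\end{equation}
For a set $K$ of $n$ groups, let $u(z)=\frac1{n\mu}\sum_{i\in K}z_i-1$. We use the convention $\sgn(0)=1$.

\begin{definition}[Witness]
A \emph{witness} for $\cF$ is a set $K$ of $n$ groups together with a function $\nu:\{0,1\}^k\to\mathbb R$ such that $|\nu|$ is a probability distribution and
\begin{itemize}
\item[(W1)] $\sum_z\nu(z)f(z)=0$ for all $f\in\cF\cup\{1,z_1,\dots,z_k\}$;
\item[(W2)] $\sum_z\nu(z)\sgn u(z)<-1/8$;
\item[(W3)] $0<\Pr_{|\nu|}[z_i=1]<9\mu$ for $i=1,\dots,k$;
\item[(W4)] $\Pr_{|\nu|}\bigl[|u(z)|<1/(2L)\bigr]<1/100$.
\end{itemize}
\end{definition}

We first build a witness for intersections, and then adapt it to any family.

\begin{lemma}\label{lem:dual}
For $k=n$ there is a witness $\nu_0$ for $\{z^I:|I|\le r\}$ that also satisfies $|\sum_z\nu_0(z)z^I|\le0.97^{|I|}$ for all $I$.
\end{lemma}
\begin{proof}
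Let $Q=\{3i:|i|\le r\}\cup\{\pm1,\pm2\}$, a set of $2r+5$ integers. For $j\in Q$, put $M(j)=\prod_{j'\in Q\setminus\{j\}}(j-j')$ and $w(j)=M(0)/M(j)$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\sum_{j\in Q}w(j)q(j)=0\quad\text{for every polynomial $q$ of degree at most $2r+3$.}
\end{equation}
We have $w(0)=1$ and $w(-j)=w(j)$, so $\sum_{j>0}w(j)=-1/2$.

Let $B=9^r(r!)^2$, so that $|M(0)|=4B$. Using $\prod(1-x_i)\ge1-\sum x_i$, we get
\[
|M(1)|=6B\prod_{i=1}^r\Bigl(1-\frac1{9i^2}\Bigr)\ge4B,\qquad
|M(2)|=24B\prod_{i=1}^r\Bigl(1-\frac4{9i^2}\Bigr)\ge4B.
\]
For $i\ne0$,
\[
|M(3i)|=9^r(r+i)!\,(r-i)!\,(9i^2-1)(9i^2-4)\ge40i^4B.
\]
Thus $|w(\pm1)|,|w(\pm2)|\le1$ and $|w(3i)|\le1/(10i^4)$. Summing,
\begin{equation}\label{eq:moments}
\sum_j|w(j)|\le6,\qquad\sum_jj^2|w(j)|\le13.
\end{equation}

Let $U_m$ be the uniform distribution on strings in $\{0,1\}^n$ of Hamming weight $m$. Define $\nu'=\sum_jw(j)U_{(L+j)^2}$, which makes sense by \eqref{eq:top}. On strings of weight $(L+j)^2$, the function $u$ is positive exactly when $j\ge1$ or $j\le-2L-1$. By \eqref{eq:moments} and symmetry,
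\[
\sum_z\nu'(z)\sgn u(z)=-1+2\sum_{j\le-2L-1}w(j)\le-1+\frac{13}{(2L+1)^2}<-\frac56 .
\]
Hence $5/6\le\|\nu'\|_1\le6$. Let $\nu_0=\nu'/\|\nu'\|_1$. Then (W2) holds because $5/36>1/8$.

The mean of $z^I$ under $U_m$ is $\binom m{|I|}/\binom n{|I|}$, a polynomial of degree $|I|$ in $m$. So (W1) follows from \eqref{eq:lagrange}. This mean is also at most $(m/n)^{|I|}$, and $|\nu_0|$ is a mixture of distributions $U_m$ with $m\le0.97n$. This gives the additional bound in the lemma.

The expected weight under $|\nu_0|$ is at most $\frac65\sum_j|w(j)|(L+j)^2\le\frac65(6L^2+13)<9n\mu$. It is positive because $\nu_0$ sums to zero and so is not supported on one string. Since $|\nu_0|$ is symmetric in the coordinates, (W3) follows. Finally, every perfect square is at distance at least $L$ from $n\mu$, and $n\mu\le2L^2$. So $|u|\ge1/(2L)$ on the support of $\nu_0$, which gives (W4).
\end{proof}

\begin{lemma}\label{lem:lift}
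If $k$ is sufficiently large in terms of $r$ and $\mu$, then every family $\cF$ of at most $(k+1)^r$ functions has a witness.
\end{lemma}
\begin{proof}
Asymptotic notation in this proof is for $k\to\infty$ with $r,\mu$ fixed, and is uniform in $\cF$. Let $b_m$ be the distribution of $m$ independent bits of mean $\mu$. We work in $L^2(b_k)$. Let $\psi=\nu_0/b_n$, and for an $n$-set $K$ let $\psi_K$ be $\psi$ applied to the coordinates in $K$. By Lemma~\ref{lem:dual}, $\psi_K$ has mean zero given any $r$ of these coordinates. Conditioning on the coordinates in $K'$ therefore shows that $\psi_K\perp\psi_{K'}$ whenever $|K\cap K'|\le r$.

An $n$-set shares more than $r$ elements with at most $\binom n{r+1}\binom{k-r-1}{n-r-1}$ of the $n$-sets. A greedy choice thus gives $\Omega(k^{r+1})$ sets whose functions $\psi_K$ are pairwise orthogonal. Let $\Pi$ be the orthogonal projection onto the span of $\cF\cup\{1,z_1,\dots,z_k\}$, which has dimension $O(k^r)$. Summing over the chosen sets, Bessel's inequality gives
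\[
\sum_K\|\Pi\psi_K\|_2^2\le\operatorname{rank}(\Pi)\,\|\psi\|_2^2=O(k^r).
\]
So some $K$ has $\|\Pi\psi_K\|_2^2=O(1/k)$.

The function $b_k\psi_K$ is the product of $\nu_0$ on $K$ and $b_{k-n}$ on the other coordinates. It has $\ell_1$ norm one, and it satisfies the strict inequalities (W2)--(W4) with margins that do not depend on $k$. The function $b_k\cdot(\psi_K-\Pi\psi_K)$ satisfies (W1). Its $\ell_1$ distance from $b_k\psi_K$ is at most $\|\Pi\psi_K\|_2=o(1)$. After normalization it is a witness for all large $k$.
\end{proof}

\subsection{From the Pattern to a Population}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a witness $(K,\nu)$ from Lemma~\ref{lem:lift}. We use only (W1)--(W4). Set
\[
\eta=\frac1{300},\qquad\kappa=\frac1{200},\qquad\beta=\frac{\kappa}{2L},\qquad\Gamma=\frac{\eta\beta}{20}.
\]
Since $L\le12/\delta$, there is an absolute constant $c>0$ with $c\delta\le\Gamma/4$. The population has five blocks, one for each score. An instance records its block, its membership vector and the decision of $h$.

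\paragraph{The middle block.}
With probability $\eta$, the score is $1/2$ and $Z$ is drawn from $|\nu|$. The individual is then marked with probability $\beta$, independently of $Z$.
\begin{itemize}
\item If unmarked, $Y$ is an independent fair coin and $h=\one\{u(Z)\ge0\}$.
\item If marked, $Y=\one\{\nu(Z)>0\}$ and $h$ is an independent fair coin.
\end{itemize}

\paragraph{The outer blocks.}
Each score $v\in\{0,\frac14,\frac34,1\}$ has probability $(1-\eta)/4$. In its block, $Y$ is Bernoulli with mean $v$ and independent of $Z$, and $h=\one\{v>1/2\}$. We choose the distribution of $Z$ in these blocks so as to make $h$ fair. Fix a group $i\ge1$ and let
\[
e_{ay}=\Pr[S=\tfrac12,\,Z_i=1,\,h=a,\,Y=y]-\mu\Pr[S=\tfrac12,\,h=a,\,Y=y].
\]
By (W3), $|e_{ay}|\le9\eta\mu$. Define
\[
d_0=3e_{01}-e_{00},\qquad d_{1/4}=-4e_{01},\qquad d_{3/4}=-4e_{10},\qquad d_1=3e_{10}-e_{11},
\]
and give $Z_i$ mean $p_{i,v}=\mu+4d_v/(1-\eta)$ in block $v$. We have $|p_{i,v}-\mu|\le144\eta\mu/(1-\eta)\le\mu/2$, so $p_{i,v}\in(0,1)$.

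To couple the coordinates in $K$, place half-open intervals of lengths $p_{i,v}$ end to end on the real line. Set $Z_i=1$ when the $i$th interval contains a point of a uniformly shifted copy of $\mathbb Z$. Draw the other coordinates independently. Then $\sum_{i\in K}Z_i\le\frac32n\mu+1\le2n\mu$, so $|u(Z)|\le1$ always holds in the outer blocks.

\paragraph{Items 1 and 2.}
Block $v$ contributes $d_v\Pr[h=a,Y=y\mid S=v]$ to the difference
\[
\Pr[Z_i=1,h=a,Y=y]-\mu\Pr[h=a,Y=y].
\]
The $d_v$ were chosen so that these contributions cancel $e_{ay}$. The difference is therefore zero, which gives $\mu_i=\mu$ and item 2. For any function $f$, the expectation in item 1 vanishes at the four outer scores. For $a\in\{0,1\}$,
\begin{equation}\label{eq:midcal}
\E\bigl[(Y-\tfrac12)\one\{S=\tfrac12,h=a\}f(Z)\bigr]=\frac{\eta\beta}4\sum_z\nu(z)f(z).
\end{equation}
Item 1 now follows from (W1), (W3) and $p_{i,v}>0$. Note that $\E[Y]=\E[S]=1/2$, so by item 2 every group has base rate $1/2$.

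\paragraph{A statistic that separates $h$ from all post-processors.}
Encode $1,0,\bot$ as $+1,-1,0$, and write $\bar C$ and $\bar Y$ for the encoded decision and label. Let
\begin{equation}\label{eq:phi}
\Phi(C)=\E\bigl[\bar C\,(\bar Y+\kappa u(Z))\bigr]
=\E[\bar C\bar Y]+\frac\kappa n\sum_{i\in K}\bigl(\E[\bar C\mid Z_i=1]-\E[\bar C]\bigr).
\end{equation}
We claim that $\Phi(h)-\Phi(D)\ge\Gamma$ for every post-processor $D$.

In an outer block, the mean of $\bar Y+\kappa u(Z)$ given $Z$ is $2v-1+\kappa u(Z)$, whose sign is $\bar h$. So these blocks contribute at least as much to $\Phi(h)$ as to $\Phi(D)$.

Now condition on the middle block. By (W3) we have $\E|u|\le10$, so the value of $h$ is
\[
(1-\beta)\kappa\,\E|u|\ge\kappa\,\E|u|-\beta/20.
\]
The mean of $\bar Y$ given $Z$ is $\beta\sgn\nu(Z)$, so the value of $D$ is at most $\E|\beta\sgn\nu+\kappa u|$. Since $\kappa|u|\ge\beta$ whenever $|u|\ge1/(2L)$, we have pointwise
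\[
|\beta\sgn\nu+\kappa u|\le\kappa|u|+\beta\sgn\nu\cdot\sgn u+2\beta\,\one\{|u|<1/(2L)\}.
\]
By (W2) and (W4), the value of $D$ is at most $\kappa\,\E|u|-\beta/8+\beta/50$. This is smaller than the value of $h$ by at least $\beta/20$. Multiplying by $\eta$ proves the claim.

\paragraph{Item 3.}
If all tables of $D$ are within $\epsilon$ of those of $h$, then \eqref{eq:phi} gives $\Gamma\le(2+4\kappa)\epsilon$. So $\epsilon\ge\Gamma/3\ge c\delta$.

\paragraph{Item 4.}
Let $\theta_g=\Pr[D=1\mid Z_g=1]$. By item 2 and \eqref{eq:phi},
\[
\Gamma\le2\bigl(\err(D)-\err(h)\bigr)-\frac{2\kappa}n\sum_{i\in K}(\theta_i-\theta_0).
\]
The first term is at most $\Gamma/2$, so some $i$ has $|\theta_i-\theta_0|\ge50\Gamma$. All base rates are $1/2$, so $\theta_g=(1-\FNR_g+\FPR_g)/2$. This proves the statement about error rates.

For predictive values, compare the identities $\frac12=\theta_g\PPV_g+(1-\theta_g)(1-\NPV_g)$ for $g=i$ and $g=0$. Omitting any term with coefficient zero, we get
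\[
\theta_i(\PPV_i-\PPV_0)-(1-\theta_i)(\NPV_i-\NPV_0)=(\theta_0-\theta_i)(\PPV_0+\NPV_0-1).
\]
Since $\err(h)=\eta/2+(1-\eta)/8$, we have $\err(D)\le1/4$. Thus $\operatorname{Cov}(Y,D)=(1-2\err(D))/4\ge1/8$. In particular $0<\theta_0<1$, and
\[
\PPV_0+\NPV_0-1=\frac{\operatorname{Cov}(Y,D)}{\theta_0(1-\theta_0)}\ge\frac12.
\]
So one of the two predictive values of group $i$ differs from its population value by at least $25\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Apply the same construction with $k=n$ to the witness $\nu_0$ of Lemma~\ref{lem:dual}. Only the score $1/2$ contributes to the calibration error. By \eqref{eq:midcal}, the error on $Z^I$ is zero if $|I|\le r$, and at most $0.97^{|I|}\le0.97^r$ otherwise.
\end{proof}

\section{Low-Degree Post-Processing with Deferrals}\label{sec:upper}

We now show that the obstruction of Section~\ref{sec:lower} is the worst possible. We write functions on $\{0,1\}^k$ as multilinear polynomials, and let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative.

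\begin{definition}[Low-degree post-processors]
The class $\cD_r$ consists of the post-processors $D$ such that, for every score $v$, the three functions $D(a\mid v,\cdot)$ have degree at most $r-1$ and $\sum_a\|D(a\mid v,\cdot)\|\le7^r$.
\end{definition}

For a fixed finite set of scores, $\cD_r$ is convex and compact.

\begin{theorem}\label{thm:upper}
Fix any population, groups and score $S$, and any $r\ge1$.
\begin{enumerate}
\item For every classifier $h$ there is $D\in\cD_r$ such that $\TV(P_g(D),P_g(h))\le8/(r\sqrt{\mu_g})$ for all $g$.
\item Every $D\in\cD_r$ satisfies $\sum_{v,a}|\E[(Y-v)\one\{S=v,D=a\}Z_g]|\le7^r\Cal_r(S)$ for all $g$.
\end{enumerate}
Consequently, the post-processor in item 1 satisfies, for all $g$,
\begin{equation}\label{eq:upper}
\TV\bigl(T_g(D),T_g(h)\bigr)\le\frac8{r\sqrt{\mu_g}}+\bias_g(h)+\frac{7^r\,\Cal_r(S)}{\mu_g}.
\end{equation}
\end{theorem}

Item 1 does not involve labels. By duality, it reduces to nearly maximizing a utility that is linear in the membership bits. The exact maximizer is a threshold function, which can have degree $k$. We need a low-degree substitute that is a valid probability at every input and loses little utility.

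\subsection{A Low-Degree Substitute for Thresholds}

We construct an analytic function on the unit disk whose argument near the point $1$ reveals the sign of a given linear form. Its Taylor coefficients are affine in $z$, so a Fej\'er mean of its argument is a low-degree polynomial in $z$.

\begin{lemma}\label{lem:sign}
Let $\lambda_0,\dots,\lambda_k\in\mathbb R$, let $m(z)=\sum_g\lambda_gz_g$, and let $N\ge1$ be an integer. There is a polynomial $p:\{0,1\}^k\to[0,1]$ of degree at most $N-1$, with $\|p\|,\|1-p\|\le7^{N-1}$, such that for every $z$,
\begin{equation}\label{eq:sign}
\max\{m(z),0\}-m(z)p(z)\le\frac1N\sum_g|\lambda_g|\Bigl(\sqrt{\mu_g}+\frac{z_g}{\sqrt{\mu_g}}\Bigr).
\end{equation}
The value $p(z)$ can be computed with $\mathrm{poly}(k,N)$ arithmetic operations.
\end{lemma}
\begin{proof}
If $\lambda=0$, take $p=1/2$. Otherwise scale $\lambda$ so that the weights $w_g=|\lambda_g|\sqrt{\mu_g}$ sum to one. Let $y_g=\sgn(\lambda_g)z_g/\sqrt{\mu_g}$, so that $m=\sum_gw_gy_g$. The right side of \eqref{eq:sign} equals
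\[
\Delta=\frac1N\sum_gw_g(1+y_g^2).
\]
For complex $\omega$ with $|\omega|<1$, define
\[
\zeta_g=\frac{1-\ii y_g}{1+\ii y_g},\qquad F(\omega)=\sum_gw_g\,\frac{1-\zeta_g\omega}{1+\zeta_g\omega}.
\]
Since $|\zeta_g|=1$, we have $\operatorname{Re}F>0$ on the disk, and $F(0)=1$. So the principal logarithm has an expansion $\log F(\omega)=\sum_{j\ge1}c_j(z)\omega^j$. Put
\[
p(z)=\frac12+\frac1\pi\sum_{j=1}^{N-1}\Bigl(1-\frac jN\Bigr)\operatorname{Im}c_j(z).
\]

\paragraph{Degree and norm.}
We have $F(\omega)-1=2\sum_{j\ge1}(-\omega)^j\sum_gw_g\zeta_g^j$. Each $\zeta_g^j$ is a function of the single bit $z_g$ with values of modulus one. It is therefore affine in $z_g$, with norm at most $3$. In the series $\log F=\sum_{l\ge1}(-1)^{l+1}(F-1)^l/l$, only terms with $l\le j$ contribute to $\omega^j$. Hence $c_j$ has degree at most $j$. Its norm is at most the coefficient of $\omega^j$ in
\[
-\log\Bigl(1-\frac{6\omega}{1-\omega}\Bigr)=\log\frac{1-\omega}{1-7\omega},
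\]
which is $(7^j-1)/j$. So $\|p\|$ and $\|1-p\|$ are at most $\frac12+\frac1\pi\sum_{j=1}^{N-1}7^j\le7^{N-1}$. Truncated power series arithmetic evaluates $p(z)$ in polynomial time.

\paragraph{Range.}
Fix $z$. The function $U=\frac12+\frac1\pi\arg F$ is harmonic on the disk, with values in $(0,1)$. By Fatou's theorem, it is the Poisson integral of a function $B$ on the circle with values in $[0,1]$. The Fourier series of $B$ is $\frac12+\frac1\pi\sum_j\operatorname{Im}(c_je^{\ii jt})$, so $p$ is its Fej\'er mean at $t=0$:
\[
p=\frac1{2\pi}\int_{-\pi}^{\pi}B(t)\,\mathcal K(t)\,dt,\qquad\mathcal K(t)=\frac{\sin^2(Nt/2)}{N\sin^2(t/2)}.
\]
The kernel $\mathcal K$ is nonnegative and has mean one. Hence $p\in[0,1]$.

\paragraph{Utility.}
Let $q=1/N$, $\rho=(1-q)/(1+q)$ and $s=\sin^2(t/2)$. Then
\[
\mathcal K(t)\le\min\Bigl\{\frac1q,\frac qs\Bigr\}\le\frac{2q}{q^2+s}\le\frac{2q}{q^2+(1-q^2)s}=2\cdot\frac{1-\rho^2}{1-2\rho\cos t+\rho^2}.
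\]
The last fraction is the Poisson kernel at $\rho$. Integrating against $B$ and against $1-B$ gives
\begin{equation}\label{eq:poisson}
p\le2U(\rho),\qquad1-p\le2(1-U(\rho)).
\end{equation}
A direct computation shows that
\[
\frac{1-\zeta_g\rho}{1+\zeta_g\rho}=\frac{q+\ii y_g}{1+\ii qy_g}=\ii y_g+\frac{q(1+y_g^2)}{1+\ii qy_g}.
\]
Therefore $|F(\rho)-\ii m|\le\Delta$.

The left side of \eqref{eq:sign} is at most $|m|$, so we may assume $|m|>\Delta$. The angle between $F(\rho)$ and $\ii m$ is then at most $\arcsin(\Delta/|m|)\le\pi\Delta/(2|m|)$. If $m>0$, this angle is $\pi(1-U(\rho))$, and \eqref{eq:poisson} gives $m(1-p)\le\Delta$. If $m<0$, it is $\pi U(\rho)$, and \eqref{eq:poisson} gives $|m|p\le\Delta$. In both cases \eqref{eq:sign} holds.
\end{proof}

To allow deferrals, we choose among the three outputs by two successive comparisons.

\begin{lemma}\label{lem:tournament}
Let $V_a(v,z)=\sum_g\lambda_{g,v,a}z_g$ for $a\in A$, and let $\Lambda_g=\max_{v,a}|\lambda_{g,v,a}|$. There is $D\in\cD_r$ such that
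\[
\E\bigl[V_D(S,Z)\bigr]\ge\E\Bigl[\max_aV_a(S,Z)\Bigr]-\frac{16}r\sum_g\Lambda_g\sqrt{\mu_g}.
\]
Given the coefficients for score $v$, one can compute $D(a\mid v,z)$ with $\mathrm{poly}(k,r)$ operations.
\end{lemma}
\begin{proof}
Let $N=\lceil r/2\rceil$ and fix $v$. To \emph{compare} $a$ with $a'$, apply Lemma~\ref{lem:sign} to $V_a-V_{a'}$, and select $a$ with probability $p(z)$ and $a'$ otherwise. The expected utility of the selection falls short of $\max\{V_a,V_{a'}\}$ by at most
\[
e(z)=\frac2N\sum_g\Lambda_g\bigl(\sqrt{\mu_g}+z_g/\sqrt{\mu_g}\bigr).
\]
Let $D$ compare $1$ with $0$, and then compare the winner with $\bot$ using fresh coins. Its expected utility falls short of $\max_aV_a$ by at most $2e(z)$. Since $\E[Z_g]=\mu_g$, we have $\E[2e(Z)]=\frac8N\sum_g\Lambda_g\sqrt{\mu_g}$, which gives the stated bound.

The two comparisons have four possible outcomes. The probability of each has degree at most $2(N-1)\le r-1$ and norm at most $7^{r-1}$. Hence $D\in\cD_r$.
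\end{proof}

\subsection{Matching an Arbitrary Classifier}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a classifier $C$, let $t(C)$ be the vector with entries $\Pr[Z_g=1,S=v,C=a]$. Define
\[
\mathcal B=\Bigl\{x:\ \sum_{v,a}|x_{g,v,a}|\le16\sqrt{\mu_g}/r\ \text{ for all }g\Bigr\}.
\]
Item 1 says that $t(h)$ lies in the compact convex set $t(\cD_r)+\mathcal B$. If it does not, then a separating hyperplane gives coefficients $\lambda$ such that, in the notation of Lemma~\ref{lem:tournament},
\[
\langle\lambda,t(h)\rangle>\max_{D\in\cD_r}\langle\lambda,t(D)\rangle+\frac{16}r\sum_g\Lambda_g\sqrt{\mu_g}.
\]
Now $\langle\lambda,t(C)\rangle=\E[V_C(S,Z)]$ for every $C$. So the left side is at most $\E[\max_aV_a(S,Z)]$, while by the lemma the right side is at least this quantity. This contradiction proves item 1.

For item 2, the expectation indexed by $(v,a)$ equals $\E[(Y-v)\one\{S=v\}Z_gD(a\mid v,Z)]$. The polynomial $z_gD(a\mid v,z)$ has degree at most $r$ and norm at most $\|D(a\mid v,\cdot)\|$. Expanding it in monomials and summing over $a$ and $v$ gives the bound.

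Item 2 implies $\bias_g(D)\le7^r\Cal_r(S)/\mu_g$. Then \eqref{eq:upper} follows from \eqref{eq:dpi} and the triangle inequality through $\tilde T_g(D)$ and $\tilde T_g(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\min\{r,\log_2(1/\alpha)\}\ge1$.

For the upper bound, if $\ell\sqrt\mu\le10$ then $\Loss\le1$ suffices. Otherwise let $j=\lfloor\ell/5\rfloor\ge\ell/10$. Then $j\sqrt\mu\ge1$ and $\Cal_j(S)\le\alpha\le32^{-j}$. By \eqref{eq:upper} with $j$ in place of $r$, the loss is at most
\[
\frac8{j\sqrt\mu}+\frac{4^{-j}}\mu\le\frac8{j\sqrt\mu}+\frac{j\,4^{-j}}{\sqrt\mu}\le\frac9{j\sqrt\mu}\le\frac{90}{\ell\sqrt\mu}.
\]

For the lower bound, if $\ell=r$ we use Proposition~\ref{prop:approx}, whose score is $r$-wise calibrated. Otherwise we use it with $\lceil23\ell\rceil\le24\ell$ in place of $r$. Since $0.97^{23}<1/2$, the resulting score has $\Cal_r(S)\le2^{-\ell}=\alpha$.
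\end{proof}

\subsection{Equalizing APs Across Intersecting Groups}

The central technique of \cite{CCD19} is to defer so that the remaining scores have the same distribution in all groups. If those scores are still calibrated, then any group blind rule applied to them equalizes all four measures. Calibration survives deferral automatically for disjoint groups, but not for intersecting ones. Low-degree deferral rules preserve it exactly.

\begin{corollary}\label{cor:ap}
Let $S$ be $r$-wise calibrated, and put $\epsilon_g=8/(r\sqrt{\mu_g})$. Suppose that some deferral rule, which may use all of $X$ and may destroy calibration, retains a fraction $\rho_g>\epsilon_g$ of each group $g$ and gives the retained scores the same distribution $P^*$ in every group. Then there is a deferral rule that uses only $(S,Z)$ such that, in every group $g$:
\begin{enumerate}
\item the retained scores are exactly calibrated;
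\item the retained fraction is within $\epsilon_g$ of $\rho_g$;
\item the distribution of the retained scores is within $\epsilon_g/\rho_g$ of $P^*$ in total variation.
\end{enumerate}
\end{corollary}
\begin{proof}
View the given rule as a classifier $h$ with outputs $1$ and $\bot$. Take $D$ from Theorem~\ref{thm:upper}, and retain an individual when $D\ne\bot$. The first claim follows from item 2 of the theorem. The others follow from item 1 and Fact~\ref{fact:cond}.
\end{proof}

\section{Algorithms for Both Stages}\label{sec:algs}

In this section $\epsilon\in(0,1)$, and the masses $\mu_g\ge\mu$ are known. Real arithmetic and drawing a sample have unit cost. Each algorithm succeeds with probability $0.99$, and larger samples reduce the failure probability at logarithmic cost.

\begin{definition}[Requirement]
A \emph{requirement} is a list of $J$ pairs $(g_j,c_j)$, where $g_j$ is a group and $c_j:A\times\{0,1\}\to[-1,1]$. The \emph{violation} of a classifier $C$ is
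\[
\viol(C)=\max_j\ \E[c_j(C,Y)\mid Z_{g_j}=1],
\]
and $C$ \emph{meets} the requirement if $\viol(C)\le0$. The \emph{nominal violation} $\nviol(C)$ uses $\tilde Y$ in place of $Y$.
\end{definition}

By the definition of bias,
\begin{equation}\label{eq:viol}
|\viol(C)-\nviol(C)|\le2\max_g\bias_g(C).
\end{equation}

For example, the pair of functions $\pm\one\{a=1\}(y-x)$ expresses $\PPV_g=x$. The pair $\pm\one\{y=0\}(\one\{a=1\}-x\one\{a\ne\bot\})$ expresses $\FPR_g=x$, and NPV and FNR are symmetric. A violation of $\epsilon$ changes the measure by at most $\epsilon$ divided by the probability, in $g$, of the event on which it conditions. The functions $\one\{a=1-y\}-x$ and $\one\{a=\bot\}-x$ bound the error rate and the deferral rate.

A \emph{parity requirement} picks a subset of the four measures, a common value across all groups for each of them, and bounds on the overall error and deferral rates. It has at most six real parameters. Rounding them to multiples of $\epsilon$ changes every violation by at most $\epsilon$. So a list of $O(\epsilon^{-6})$ requirements covers all parity requirements.

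\subsection{Post-Processing Without Labels}

\begin{proposition}\label{prop:post}
Given a requirement, $r$, $\epsilon$ and samples of $(S,Z)$, one can find in time $\mathrm{poly}(k,J,r,1/\epsilon,1/\mu)$ a post-processor $D\in\cD_r$ such that, for every classifier $h$,
\[
\nviol(D)\le\nviol(h)+\frac{16}{r\sqrt\mu}+\epsilon.
\]
Its decision probabilities can be computed within the same time bound.
\end{proposition}
\begin{proof}
Let $\bar c_j(a,v)=vc_j(a,1)+(1-v)c_j(a,0)$ and $G_j(C)=\E[\bar c_j(C,S)\mid Z_{g_j}=1]$, so that $\nviol=\max_jG_j$. For a probability vector $w$ on the constraints, apply Lemma~\ref{lem:tournament} with
\[
\lambda_{g,v,a}=-\frac1{\mu_g}\sum_{j:\,g_j=g}w_j\,\bar c_j(a,v).
\]
Here $\sum_g\Lambda_g\sqrt{\mu_g}\le1/\sqrt\mu$. So the resulting $D_w\in\cD_r$ satisfies
\[
\sum_jw_jG_j(D_w)\le\nviol(h)+\frac{16}{r\sqrt\mu}\qquad\text{for every }h.
\]

We run the Hedge algorithm \cite{FS97} on the $J$ constraints. For any sequence of gain vectors in $[-1,1]^J$, after $T=O(\epsilon^{-2}\log(2J))$ rounds its average gain is at least that of the best coordinate minus $\epsilon/2$. When it plays $w_t$, we give it fresh empirical estimates of the numbers $G_j(D_{w_t})$, accurate to $\epsilon/4$. Polynomially many samples suffice by Hoeffding's inequality. Then $\frac1T\sum_tG_j(D_{w_t})\le\nviol(h)+16/(r\sqrt\mu)+\epsilon$ for every $j$. We output the uniform mixture of the $D_{w_t}$, which lies in $\cD_r$ by convexity.
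\end{proof}

\subsection{Learning the Score}

Let $\cH$ be a class of classifiers. A \emph{$(\gamma,\sigma)$-weak agnostic learner} for $\cH$ receives samples of a pair $(X,R)$ with $R\in[-1,1]$, and returns a function $\varphi$ of $X$ with values in $[-1,1]$. If $|\E[R\,\one\{h=a\}]|\ge\gamma$ for some $h\in\cH$ and $a\in A$, then $\E[R\varphi(X)]\ge\sigma$ with any desired confidence. We count a call to the learner, and an evaluation of its output, as one step.

\begin{theorem}\label{thm:learn}
Suppose $\cH$ has an $(\epsilon\mu/3,\sigma)$-weak agnostic learner, and let $r=\lceil16/(\epsilon\sqrt\mu)\rceil$. Call a post-processor $D$ \emph{competitive} for a requirement if $\viol(D)\le\viol(h)+6\epsilon$ for every mixture $h$ of classifiers in $\cH$.
\begin{enumerate}
\item In time $(k+1)^{O(r)}\mathrm{poly}(1/\sigma)$ one can learn a single score such that, for every requirement, the output of Proposition~\ref{prop:post} is competitive.
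\item Given $M$ requirements with at most $J$ constraints each, in time $\mathrm{poly}(k,M,J,1/\epsilon,1/\mu,1/\sigma)$ one can learn a single score with $\Cal_1(S)\le\epsilon\mu$, together with a competitive post-processor for each requirement.
\end{enumerate}
In particular, time $\mathrm{poly}(k,1/\epsilon,1/\mu,1/\sigma)$ suffices to serve all parity requirements with excess violation $O(\epsilon)$.
\end{theorem}
\begin{proof}
Let $\tau=\frac12\min\{\sigma,\epsilon\mu7^{-r}\}$ for item 1, and $\tau=\frac12\min\{\sigma,\epsilon\mu/3\}$ for item 2. We keep the score on a uniform grid in $[0,1]$ with $\lceil2/\tau^2\rceil$ intervals, starting from $S=0$. Each round considers the following tests, all with values in $[-1,1]$.
\begin{itemize}
\item[(i)] For each $g$, the function $Z_g\varphi_g(X)$, where $\varphi_g$ is the weak learner's output on $R=(Y-S)Z_g$.
\item[(ii)] All functions $\sum_v\pm\one\{S=v\}Z^{I_v}$, where $|I_v|\le r$ for item 1 and $|I_v|\le1$ for item 2.
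\item[(iii)] For item 2 only, the functions $\pm Z_gD_m(a\mid S,Z)$. Here $D_m$ is the output of Proposition~\ref{prop:post} for the $m$th requirement and the current score.
\end{itemize}
On a fresh sample, we estimate $\E[(Y-S)\varphi]$ to within $\tau/2$ for all tests $\varphi$. The logarithm of the number of tests of type (ii) is $O(r\tau^{-2}\log(k+1))$, so the sample size is within the stated bounds. The empirically best test of that type is found by optimizing each score level separately.

If some test $\varphi$ has an estimate of at least $3\tau/2$, we replace $S$ by $S+\tau\varphi$, clip to $[0,1]$, and round to the grid. Since $\E[(Y-S)\varphi]\ge\tau$, the first step lowers $\E[(Y-S)^2]$ by at least $\tau^2$. Clipping does not raise it, and rounding raises it by at most $\tau^2/2$. So there are at most $2/\tau^2$ updates. The score is evaluated by replaying them, which gives the stated running times. We choose confidence levels that allow a union bound over all rounds.

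When no estimate reaches $3\tau/2$, we stop. Every test then has $\E[(Y-S)\varphi]<2\tau\le\sigma$. By (i), we have $\bias_g(h)\le\epsilon$ for all $g$ and all $h\in\cH$, and hence also for mixtures. For item 1, (ii) gives $\Cal_r(S)\le\epsilon\mu7^{-r}$, so Theorem~\ref{thm:upper} gives $\bias_g(D)\le\epsilon$ for every $D\in\cD_r$. For item 2, (ii) gives the calibration bound and (iii) gives $\bias_g(D_m)\le\epsilon$. In both cases, \eqref{eq:viol} and Proposition~\ref{prop:post} yield
\[
\viol(D)\le\nviol(D)+2\epsilon\le\nviol(h)+4\epsilon\le\viol(h)+6\epsilon.\qedhere
\]
\end{proof}

\section{Models of Auditing}

What should be demanded of a score depends on how much is known about its later use.

\paragraph{The use is unknown.}
A vendor may have to certify a score against a published list of subgroups, before its customers choose their requirements. For fixed $\mu$ and small $\epsilon$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the shortest list guaranteeing loss $\epsilon$ has length $k^{\Theta(1/(\epsilon\sqrt\mu))}$ as $k$ grows. Intersections of few groups, which are easy to describe, attain this bound.

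\paragraph{The possible uses are known.}
If the candidate requirements can be listed, then the score can be audited against the decisions it will actually produce. Theorem~\ref{thm:learn} does so in polynomial time. The subgroups that are checked then depend on the score and on the data, and Theorem~\ref{thm:lower} shows that no fixed list of $k^{O(1)}$ subgroups could replace them for all $\epsilon$.

\paragraph{Who needs labels.}
In both models the decision maker needs only unlabeled data. In the first model, labels would not improve the worst-case rate, because the lower bound holds for post-processors that know the entire population. The information they lack is missing from the score, and only the first stage can supply it.

\end{document}
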